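\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\assume}{\mathbf{assume}}
\newcommand{\Comp}{\mathsf{Comp}}
\newcommand{\Exec}{\mathsf{Exec}}
\newcommand{\tree}{\mathsf{tree}}
\newcommand{\p}[1]{\mathit{#1}}
\newcommand{\PP}{\mathcal P}
\newcommand{\TT}{\mathcal T}
\newcommand{\Ss}{\mathcal S}
\newcommand{\result}[2]{\medskip\noindent\textbf{Result \##1:} \emph{#2}\medskip}

\title{Verifying Coherent Uninterpreted Programs against Quantified Specifications: A Prefix--Vocabulary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

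\begin{abstract}
Mathur, Madhusudan and Viswanathan showed that it is \textsc{Pspace}-complete to decide whether a coherent uninterpreted program has a feasible execution. We extend this theorem to specifications with quantifiers, and determine for every quantifier prefix and vocabulary whether the extension is decidable. Suppose that the negated specification, in prenex form, uses equality only in disequalities. Then verification is decidable if this formula has no relation symbols, or has only unary symbols, or has at most one universal quantifier, or is function-free with prefix $\exists^*\forall\forall\exists^*$. For a fixed signature and a fixed formula of this kind, the problem stays in \textsc{Pspace}, and in \textsc{Exptime} for coherent recursive programs. Every other prefix--vocabulary class contains a single formula for which verification is undecidable, and so does every class once equality is unrestricted. For non-recursive programs, the unary class remains decidable when recursively defined unary predicates are added.
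\end{abstract}

\section{Introduction}

Few classes of programs over infinite data can be verified without help from the user. One of them is the class of \emph{coherent} uninterpreted programs of Mathur, Madhusudan and Viswanathan~\cite{mmv19}. An uninterpreted program must be correct under all interpretations of its function and relation symbols. It is coherent if, roughly, it never recomputes a value that it has dropped and never learns a new equality about one. The main theorem of~\cite{mmv19} says that verifying a coherent program against the postcondition $\bot$ is \textsc{Pspace}-complete. Other quantifier-free postconditions are compiled into tests, and the program with these tests must still be coherent.

Specifications often need more. A precondition may constrain all elements of the data domain, a postcondition may assert that some element exists, and properties of lists are defined by recursion. Extensions to axioms and to recursive definitions were left open in~\cite{mmv19}. The same authors later proved decidability for a list of particular axioms, and undecidability for universal relational axioms in general~\cite{mmv20}.

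In this paper we find the exact boundary in terms of quantifier prefix and vocabulary. We describe a specification by its negation, the \emph{error formula}, of which axioms and preconditions are conjuncts. The classical decision problem has seven maximal decidable classes~\cite{bgg}. The three without equality are the monadic class, the Gurevich--Maslov--Orevkov class $\exists^*\forall\exists^*$, and the G\"odel class $\exists^*\forall\forall\exists^*$. We show that coherent programs can be verified against all three, even if disequalities are allowed. Formulas built from disequalities alone form a fourth decidable class, and there are no others.

The difficulty is that a quantifier ranges over the whole data model. It sees the values that the program has dropped, and infinitely many values that the program never computes. Our procedure therefore has two parts. The logical part asks when the finite set of facts established by an execution extends to a model of the error formula. In each of the four classes, we show that this happens exactly when the computed values can be colored subject to conditions on boundedly many of them at a time. The automata-theoretic part checks such conditions while reading the execution, using polynomial space.

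Our contributions are the following. In the positive results, error formulas use equality only in disequalities, and the complexity bounds are for a fixed signature and formula.
\begin{itemize}
\item Verification of coherent and $k$-coherent programs against the four classes is decidable, and is in \textsc{Pspace}. For coherent recursive programs it is in \textsc{Exptime}. The bounds are tight for every satisfiable error formula in these classes.
\item Every other prefix--vocabulary class contains one equality-free error formula for which verification of coherent programs is undecidable. The same holds for the error formula $x=y$.
\item For non-recursive programs, the monadic class can be extended by least and greatest fixed points of unary predicates without losing decidability.
\end{itemize}

Section~\ref{sec:problem} defines the problem and summarizes the results. Section~\ref{sec:main} gives the decision procedure and Section~\ref{sec:undec} the undecidability results. Sections~\ref{sec:k} and~\ref{sec:rec} contain the extensions. Related work and conclusions follow, and the longer proofs are in the appendices.

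\section{The Verification Problem and Summary of Results}\label{sec:problem}

\subsection{Programs and Executions}

Let $\Sigma$ be a finite signature of function and relation symbols of positive arity, and $V$ a finite nonempty set of variables. Programs are built by sequencing, conditionals and while loops from $\mathbf{skip}$, $x:=y$, $x:=f(\bar z)$ and $\assume(c)$. A condition $c$ is $x=y$, $R(\bar z)$, or the negation of one of these. Boolean combinations abbreviate nested conditionals. As in~\cite{mmv20}, relations are primitive.

An \emph{execution} is a word $\rho=a_1\cdots a_n$ of assignments and assumes. The set $\Exec(s)$ of complete syntactic paths of a program $s$ is accepted by an NFA of linear size. A \emph{data model} is a $\Sigma$-structure with an initial value for each variable. An execution is \emph{feasible} in it if every assume is true when it is reached.

The \emph{positions} of $\rho$ are $0,\dots,n$. We write $\Comp_i(x)$ for the term stored in $x$ at position $i$, starting from distinct symbols $\Comp_0(x)=\widehat x$. Let $T_j$ be the set of terms stored at positions up to $j$, and let $\cong_j$ be the congruence generated by the equalities assumed in $a_1\cdots a_j$. A term $t$ is \emph{held} at $j$ if $t\cong_j\Comp_j(x)$ for some $x$.

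\begin{definition}[Coherence]\label{def:coh}
An execution is \emph{coherent} if the following hold for all $j<n$.
\begin{description}
\item[Memoizing.] If $a_{j+1}$ is $x:=f(\bar z)$ and $\Comp_{j+1}(x)\cong_j t$ for some $t\in T_j$, then $t$ is held at $j$.
\item[Early assumes.] If $t,t'\in T_j$ satisfy $t\cong_{j+1}t'$ but not $t\cong_j t'$, then both are held at $j$.
\end{description}
A program is coherent if all its executions are.
\end{definition}

The second condition is the relaxed one of~\cite{mmv20}. The original condition~\cite{mmv19} asks that all computed superterms, modulo $\cong_j$, of the two equated terms be held. It implies ours, because congruence closure merges no other classes.

\subsection{The Verification Problem}

A postcondition $\varphi$ is a first-order formula whose free variables lie in $V$. Its \emph{error formula} $\theta$ is the negation normal form of $\neg\varphi$. We call the free variables of $\theta$ its \emph{constants}. When we speak of $\theta$, the word \emph{variable} means a quantified variable, and a term without variables is \emph{ground}.

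\begin{definition}[Verification]
An execution is \emph{erroneous} for $\theta$ if it is feasible in some data model in which $\theta$ holds of the final values. The verification problem asks whether no execution in $\Exec(s)$ is erroneous.
\end{definition}

Axioms and preconditions are added to $\theta$ as conjuncts. A precondition can refer to initial values that were saved in fresh variables; saving them preserves coherence.

\begin{definition}[Tame formulas]
A formula in negation normal form is \emph{negative} if equality occurs in it only in literals $t\neq t'$. Relation symbols may occur with either sign. It is \emph{essentially monadic} if every term and every relational atom in it contains at most one variable, possibly many times. An error formula is \emph{tame} if it is negative and satisfies one of the following.
\begin{enumerate}[label=(T\arabic*),nosep]
\item It has no relation symbols.
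\item It is essentially monadic.
\item It is prenex with at most one universal quantifier.
\item It is prenex with prefix in $\exists^*\forall\forall\exists^*$ and has no function symbols.
\end{enumerate}
\end{definition}

Formulas over unary symbols are essentially monadic. None of these conditions restricts the symbols used by the program.

\begin{example}\label{ex:list}
The coherent program
\[
x_0:=x;\quad \mathbf{while}\ (x\neq z)\ \{\,y:=n(x);\ \assume(\p{Le}(x,y));\ x:=y\,\}
\]
satisfies both of the postconditions
\begin{gather*}
x_0=z\ \lor\ \exists u\,\big(n(u)=z\land \p{Le}(u,z)\big),\\
\big(\p{Big}(x_0)\land\forall u\forall v\,(\p{Big}(u)\land \p{Le}(u,v)\to \p{Big}(v))\big)\to \p{Big}(z).
\end{gather*}
Their error formulas fall under (T2) and, after prenexing, (T4). The program also satisfies $\p{Sorted}(x_0)$, where $\p{Sorted}(u)$ is the least solution of $u=z\lor(\p{Le}(u,n(u))\land \p{Sorted}(n(u)))$. Section~\ref{sec:k} covers this specification.
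\end{example}

\subsection{Main Results}

The main theorem of~\cite{mmv19} is the case $\theta=\top$ of our first result.

\result{1}{Verification of coherent programs against tame error formulas is decidable. For a fixed signature and a fixed satisfiable tame formula, it is \textsc{Pspace}-complete.}

\noindent No further prefix--vocabulary class can be added.

\result{2}{Fix a prefix and a finite vocabulary. Either all negative error formulas with this prefix and vocabulary are tame, or one of them, which is equality-free, has an undecidable verification problem for coherent programs. The problem is also undecidable for the error formula $x=y$.}

\noindent The procedure extends to larger classes of programs, and to recursive definitions.

\result{3}{Result \#1 holds for $k$-coherent programs, with $k$ given in unary. It holds for coherent recursive programs with \textsc{Exptime} in place of \textsc{Pspace}.}

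\result{4}{Verification of non-recursive $k$-coherent programs is decidable for negative, essentially monadic error formulas with unary least and greatest fixed points.}

\section{Verification against Tame Specifications}\label{sec:main}

We first replace an execution by the finite structure of facts that it establishes. We then characterize the structures that extend to a model of $\theta$. Finally, we build an automaton that checks the characterization.

\subsection{Diagrams and Layouts}

\begin{definition}[Diagrams]
A \emph{diagram} $D$ is a finite nonempty set with a value for each constant of $\theta$, an $(r+1)$-ary relation $G_f$ for each $r$-ary function symbol $f$, and two relations $R^+,R^-$ for each relation symbol $R$. The tuples in these relations are its \emph{facts}. It is \emph{consistent} if each $G_f$ is the graph of a partial function and each $R^+\cap R^-$ is empty.

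A \emph{realization} of $D$ in a structure $M$ is a map $h:D\to M$ that sends $G_f$ into the graph of $f$, $R^+$ into $R$, and $R^-$ into the complement of $R$. The diagram is \emph{$\theta$-completable} if it is consistent and has a realization under which $\theta$ holds of the images of the constants.
\end{definition}

\begin{definition}[Layouts]
A \emph{layout} of $a_1\cdots a_n$ is a sequence of valuations $\nu_0,\dots,\nu_n$ of $V$ in some set, subject to three rules.
\begin{itemize}[nosep]
\item If $a_i$ is $x:=y$, then $\nu_i=\nu_{i-1}[x\mapsto\nu_{i-1}(y)]$.
\item If $a_i$ is $x:=f(\bar z)$, then $\nu_i$ agrees with $\nu_{i-1}$ outside $x$.
\item If $a_i$ is an assume, then $\nu_i=\nu_{i-1}$, and an assumed equality or disequality is true of $\nu_i$.
\end{itemize}
An element is \emph{stored} at $i$ if it lies in the range of $\nu_i$. The layout is \emph{contiguous} if each element is stored at an interval of positions.

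The diagram of the layout consists of the stored elements, with constants valued by $\nu_n$. A letter $a_i$ of the form $x:=f(\bar z)$ contributes the fact $G_f(\nu_{i-1}(\bar z),\nu_i(x))$. An assume of $R(\bar z)$ or $\neg R(\bar z)$ contributes $R^+(\nu_i(\bar z))$ or $R^-(\nu_i(\bar z))$.
\end{definition}

A realization may identify elements, and so falsify an assumed disequality. Negativity lets us undo such identifications.

Let $D$ be consistent and let $X$ be an infinite set of new \emph{generators}. The \emph{free completion} $F$ consists of the terms over $D\cup X$ that have no subterm $f(\bar d)$ with $G_f$ defined at $\bar d$. In $F$, the value of $f$ at $\bar a$ is given by $G_f$ where that is defined, and is the term $f(\bar a)$ otherwise. Three properties are immediate.
\begin{enumerate}[label=(F\arabic*),nosep]
\item If the value of $f$ at $\bar a$ is $d\in D$, then $\bar a$ lies in $D$ and $G_f(\bar a,d)$ holds.
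\item An element outside $D\cup X$ equals $f(\bar a)$ for exactly one $f$ and $\bar a$. A generator is not a value of any function.
\item A realization of $D$, together with any map on $X$, extends uniquely to a map on $F$ that commutes with the functions.
\end{enumerate}

Given a realization $h$ in $M$, take $X=M\times\mathbb N$ and extend $h$ to $F$ by $h(m,i)=m$. Let $R(\bar a)$ hold in $F$ exactly when $R(h(\bar a))$ holds in $M$. We call the resulting structure a \emph{cover}. The inclusion of $D$ in a cover is a realization.

\begin{lemma}\label{lem:cover}
Let $F$ be a cover of $M$ and let $\psi$ be negative.
\begin{enumerate}[label=(\alph*),nosep]
\item If $M\models\psi(h(\bar a))$, then $F\models\psi(\bar a)$.
\item If $F\models\exists y\,\psi(\bar a,y)$, then $F\models\psi(\bar a,\gamma)$ for some generator $\gamma$ that does not occur in $\bar a$.
\end{enumerate}
\end{lemma}
\begin{proof}
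Let $\eta$ be a surjection between structures that commutes with functions and constants, and preserves relations and their complements. Then $\psi(\eta(\bar a))$ implies $\psi(\bar a)$. This is clear for the literals of a negative formula, and follows for all $\psi$ by induction, using surjectivity for $\exists$. Taking $\eta=h$ gives (a).

For (b), let $b$ be a witness, and pick $\gamma\in\{h(b)\}\times\mathbb N$ not occurring in $\bar a$. Define $\eta:F\to F$ by (F3) as follows. It sends $\gamma$ to $b$. It maps the other generators of $\{h(b)\}\times\mathbb N$ that do not occur in $\bar a$ onto $\{h(b)\}\times\mathbb N$. It fixes $D$ and all remaining generators. Then $\eta$ is onto and fixes $\bar a$. Since $h\circ\eta=h$, it preserves relations and their complements. So $\psi(\bar a,b)$ implies $\psi(\bar a,\gamma)$.
\end{proof}

\begin{proposition}\label{prop:layout}
Let $\theta$ be negative. An execution is erroneous if and only if it has a layout with a $\theta$-completable diagram. If the execution is coherent, this layout can be chosen contiguous.
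\end{proposition}
\begin{proof}
Given such a layout, run the execution in a cover, starting from $\nu_0$. The valuation at position $i$ is $\nu_i$ and every assume is true. By Lemma~\ref{lem:cover}(a), $\theta$ holds at the end.

Conversely, suppose the execution is erroneous in $M$. Let $\nu_i(x)$ be the $\cong_n$-class of $\Comp_i(x)$. Evaluation in $M$ is well defined on these classes, so the assumed disequalities are true of the $\nu_i$. We obtain a layout, which we call \emph{canonical}. Evaluation realizes its diagram in $M$, where $\theta$ holds. In particular $R^+\cap R^-=\emptyset$. Each $G_f$ is a partial function because $\cong_n$ is a congruence.

For a coherent execution, we show by induction on $j$ that the positions up to $j$ storing a term of a given $\cong_j$-class form an interval. If $a_{j+1}$ merges several classes of $T_j$, then by early assumes each of their intervals contains $j$, so the union is an interval. By memoizing, a class stored at $j+1$ is stored either at $j$ or at no earlier position. This completes the step, and $j=n$ gives contiguity.
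\end{proof}

\subsection{Completability Is Local}

\begin{definition}[Local classes]
A class of diagrams is \emph{local} if there are a finite set of colors and a Boolean combination $\lambda$ of existential first-order sentences such that $D$ is in the class exactly when some coloring of its elements satisfies $\lambda$. The sentences may mention $G_f$, $R^+$, $R^-$, equality, the constants and the colors.
\end{definition}

Consistency is local. Product colorings show that local classes are closed under finite unions and intersections. The next four lemmas are proved in Appendix~\ref{app:main}, and all their constructions are effective.

Without relation symbols, a universal negative formula says that some systems of equations have no solution. In $F$ it is enough to look for solutions of bounded depth over $D$.

\begin{lemma}\label{lem:eq}
If $\theta$ is negative, universal and has no relation symbols, then the $\theta$-completable diagrams form a local class.
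\end{lemma}

In a cover, existential witnesses can be taken to be fresh generators. Equations between one-variable terms cannot connect such a witness to the values of the outer variables. This removes quantifier alternation.

\begin{lemma}\label{lem:alt}
For every negative, essentially monadic $\theta$ there is a negative, essentially monadic formula with prefix in $\exists^*\forall^*$ that has the same completable diagrams.
\end{lemma}

For the resulting formulas, we factor one-variable terms into indecomposable pieces. Under these pieces, $F$ is a bounded neighborhood of $D$ together with a forest of identical trees. What the trees demand of the neighborhood can be computed from $\theta$ alone.

\begin{lemma}\label{lem:mon}
If $\theta$ is negative, universal and essentially monadic, then the $\theta$-completable diagrams form a local class.
\end{lemma}

For the G\"odel class, the color of an element is its quantifier-free type.

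\begin{lemma}\label{lem:godel}
If $\theta$ is negative, has no function symbols and has prefix in $\forall\forall\exists^*$, then the $\theta$-completable diagrams form a local class.
\end{lemma}

\begin{proposition}\label{prop:local}
From a tame $\theta$ one can compute a negative formula $\theta'$ with the same erroneous executions, and a local description of the $\theta'$-completable diagrams. The formula $\theta'$ may use new function symbols and new program variables.
\end{proposition}
\begin{proof}
Two operations preserve the erroneous executions. One is Skolemization. The other turns a leading existential variable into a new program variable, whose value is arbitrary because the program never mentions it.

In case (T1), Skolemize and use Lemma~\ref{lem:eq}. In case (T2), apply Lemma~\ref{lem:alt}, which preserves the erroneous executions by Proposition~\ref{prop:layout}. Then remove the leading existential quantifiers and use Lemma~\ref{lem:mon}. In case (T3), remove the leading existential quantifiers and Skolemize the others. At most one variable remains, so Lemma~\ref{lem:mon} applies. In case (T4), remove the leading existential quantifiers and use Lemma~\ref{lem:godel}.
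\end{proof}

\subsection{An Automaton for Local Classes}\label{sec:aut}

Fix a local class with sentence $\lambda$. Let $\ell\geq1$ bound the number of variables plus constants in each existential sentence of $\lambda$. The automaton will remember which configurations of $\ell$ elements have occurred.

A \emph{named diagram} is a colored diagram, possibly inconsistent, that has a map from a finite set of names to its elements in place of constants. A \emph{partial tuple} has $\ell$ entries, each an element or a blank. Its \emph{profile} records which entries are blank, which are equal, their colors, the facts among them, and the set of names of each. The \emph{summary} of a named diagram is the set of profiles of its partial tuples. Distinct elements have disjoint sets of names, so a summary with $m$ names contains $O((m+1)^\ell)$ profiles.

\begin{lemma}[Gluing]\label{lem:glue}
Let $D_1,D_2$ be named diagrams whose common elements are named in both and have the same color in both. Name $D_1\cup D_2$ by mapping each new name to a name of $D_1$ or $D_2$. The summary of the union is computable from this map, the two summaries, and the list of pairs of names that denote the same common element. For fixed $\lambda$ this takes polynomial time.
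\end{lemma}
\begin{proof}
A partial tuple of the union restricts to one of each $D_i$, by blanking the entries outside $D_i$. Two partial tuples arise in this way exactly when, at each index, either both entries are the same common element, or neither is common and at least one is blank. Their profiles determine whether this is so. They also determine the profile in the union, since each fact and each equality between entries lies within $D_1$ or within $D_2$. It therefore suffices to go through all pairs of profiles.
\end{proof}

\begin{lemma}\label{lem:nfa}
For every local class one can construct an NFA that accepts exactly the executions having a contiguous layout with diagram in the class. For a fixed class, its states have size polynomial in $|V|$, and a run can be followed in polynomial space.
\end{lemma}
\begin{proof}
The state after $i$ letters is the summary of the colored diagram of $\nu_0,\dots,\nu_i$, named by $\nu_i$. Initially the automaton guesses the equalities and colors of $\nu_0$.

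On reading $a_{i+1}$ it guesses a colored \emph{step diagram}. This consists of the at most $|V|+1$ values of $\nu_i$ and $\nu_{i+1}$, named by two copies of $V$, and the fact contributed by $a_{i+1}$, if any. The guess must obey the rules for layouts and agree with the equalities and colors of $\nu_i$ in the current state. A layout is contiguous exactly when every step diagram meets the preceding diagram only in the range of $\nu_i$. So the automaton glues along this range, by Lemma~\ref{lem:glue}.

The final summary determines the truth of each existential sentence in $\lambda$, since the constants are among the names. The automaton accepts if $\lambda$ is true.
\end{proof}

\subsection*{Verifying a Coherent Program}

\begin{theorem}\label{thm:main}
Given a coherent program and a tame error formula $\theta$, verification is decidable. For fixed $\Sigma$ and $\theta$ it is in \textsc{Pspace}, and it is \textsc{Pspace}-complete if $\theta$ is satisfiable.
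\end{theorem}
\begin{proof}
Let $\mathcal A$ be the automaton of Lemma~\ref{lem:nfa} for the class of Proposition~\ref{prop:local}. By Proposition~\ref{prop:layout}, it accepts only erroneous executions, and it accepts every coherent erroneous execution. So a coherent program $s$ is correct exactly when $L(\mathcal A)\cap\Exec(s)=\emptyset$. For fixed $\theta$, an accepting run of the product can be guessed in polynomial space, and Savitch's theorem gives the upper bound.

For the lower bound we use the reduction from Boolean programs in~\cite{mmv19}. It shows that the existence of a feasible execution is \textsc{Pspace}-hard for coherent programs without function or relation symbols. Rename the variables of such a program apart from the constants of $\theta$. Its feasible executions are feasible, for suitable initial values, in every infinite structure. A satisfiable $\theta$ has an infinite model by Lemma~\ref{lem:cover}(a). Hence the feasible executions are exactly the erroneous ones.
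\end{proof}

\section{Undecidability outside the Tame Classes}\label{sec:undec}

A coherent program can describe two lists of unrelated lengths. An error formula that can compare these lists position by position makes verification undecidable.

\begin{theorem}\label{thm:undec}
Verification of coherent programs is undecidable for the error formula $x_0=y_0$. It is also undecidable for one fixed equality-free error formula of each of the following kinds:
\begin{enumerate}[nosep]
\item prefix $\forall\forall$, with one binary relation and one unary function;
\item prefix $\forall\forall$, with one unary relation and one binary function;
\item prefix $\forall\forall\forall$, with one binary relation;
\item prefix $\forall\exists\forall$, with one binary relation.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $R$ be binary and $n$ unary. With four variables $c_1,\dots,c_4$ that are never assigned, write $\p{Bit}(t)$, $\p{End}(t)$, $\p{Odd}(t)$, $\p{Node}(t)$ for $R(c_1,t),\dots,R(c_4,t)$. Define
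\begin{align*}
\p{Eq}(u,v)&:=\p{Node}(u)\land R(u,v)\land(\p{Odd}(u)\leftrightarrow \p{Odd}(v)),\\
\p{Nx}(u,v)&:=\p{Node}(u)\land R(u,v)\land\neg(\p{Odd}(u)\leftrightarrow \p{Odd}(v)),\\
\p{Same}(u,v)&:=(\p{Bit}(u)\leftrightarrow \p{Bit}(v))\land(\p{End}(u)\leftrightarrow \p{End}(v)),\\
\beta(u,v)&:=\p{Eq}(x_0,y_0)\land(\p{Eq}(u,v)\to \p{Same}(u,v)).
\end{align*}
Let $\theta_0$ be $x_0=y_0$, and put
\begin{align*}
\theta_1&:=\forall u\forall v\,\big[\beta\land(\p{Eq}(u,v)\to \p{Eq}(n(u),n(v)))\big],\\
\theta_3&:=\forall u\forall v\forall w\,\big[\beta\land(\p{Eq}(u,v)\land \p{Nx}(u,w)\to \p{Nx}(v,w))\\
&\hspace{7.5em}\land(\p{Nx}(u,v)\land \p{Nx}(u,w)\to \p{Eq}(v,w))\big],\\
\theta_4&:=\forall u\exists w\forall v\,\big[\beta\land(\p{Eq}(u,v)\to \p{Nx}(v,w))\land(\p{Nx}(u,v)\to \p{Eq}(w,v))\big].
\end{align*}

\emph{The program.} We reduce from Post's correspondence problem over $\{0,1\}$. The program starts with $x:=x_0;\ y:=y_0$. It then chooses a pair of the instance one or more times, and writes its first word on $x$ and its second word on $y$. To write a letter on $x$, it assumes $\p{Bit}(x)$ for a $1$ or $\neg\p{Bit}(x)$ for a $0$, and executes
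\[
\assume(\neg \p{End}(x));\quad z:=n(x);\quad \assume(\p{Nx}(x,z));\quad x:=z.
\]
At the end it assumes $\p{End}(x)$ and $\p{End}(y)$. Each binary choice is made by executing $c:=n(c)$ and testing $\p{Bit}(c)$. No equality is assumed and no term is computed twice, so the program is coherent.

\emph{A solution gives an error.} Take the execution that follows the solution, in the algebra of terms. Let $n^i(\widehat{x_0})$ and $n^i(\widehat{y_0})$ be the nodes of level $i$. Label both by the letter of the common word at offset $i$, by $\p{End}$ if $i$ is the length of that word, and by $\p{Odd}$ if $i$ is odd. Beyond the last letter, $\p{Bit}$ is false. Among nodes, let $R$ relate level $i$ to levels $i$ and $i+1$. Set $\p{Bit}$ on the terms $n^i(\widehat c)$ as the choices require. Now $\p{Eq}$ means ``nodes of the same level'' and $\p{Nx}$ means ``nodes of consecutive levels''. The execution is feasible and $\theta_1,\theta_3,\theta_4$ hold, the last with $w=n(u)$. For $\theta_0$, give $y_0$ the initial value $\widehat{x_0}$.

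\emph{An error gives a solution.} Let $d_0,\dots,d_p$ and $e_0,\dots,e_q$ be the successive values of $x$ and $y$ after initialization. It suffices to prove $\p{Same}(d_i,e_i)$ for $i\le\min(p,q)$, since the end marks then give $p=q$ and the two words agree.

Under $\theta_0$ we have $d_i=e_i$. Under $\theta_1$, induction gives $\p{Eq}(d_i,e_i)$. The same holds under $\theta_3$, where $\p{Eq}(d_i,e_i)$ gives first $\p{Nx}(e_i,d_{i+1})$ and then $\p{Eq}(d_{i+1},e_{i+1})$.

Under $\theta_4$, let $\sigma$ be a Skolem function for $w$. The \emph{stream} of $a$ is the sequence of $\p{Bit}$ and $\p{End}$ labels of $a,\sigma a,\sigma^2a,\dots$. From $\p{Eq}(a,b)$ we get $\p{Nx}(b,\sigma a)$ and then $\p{Eq}(\sigma b,\sigma a)$, so $a$ and $b$ have the same stream. From $\p{Nx}(a,b)$ we get $\p{Eq}(\sigma a,b)$, so the stream of $b$ is the tail of that of $a$. Thus $d_i$ and $e_i$ have the same stream.

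\emph{The second kind.} The argument for $\theta_1$ does not use the assumes of $\p{Nx}$, so delete them. In the program and in $\theta_1$, replace $n(t)$ by $g(t,t)$ and $R(t,t')$ by $U(g(t,t'))$, using an auxiliary variable for tests. Each atom is tested only once, so still no term is computed twice. An error gives a solution as before. A solution gives an error in the term algebra over $g$, where we define $R$ as above and let $U(g(a,b))$ hold exactly when $R(a,b)$ does.
\end{proof}

The first statement shows that a postcondition such as $x_0\neq y_0$ can be reduced to $\bot$ only if the program remains coherent after the test is added.

\begin{corollary}[Classification]\label{cor:class}
Let $\pi$ be a quantifier prefix and $\Delta$ a finite vocabulary. Consider the negative prenex error formulas with prefix $\pi$, symbols from $\Delta$, and any number of constants. Verification of coherent programs against them is decidable if and only if one of the following holds:
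\begin{enumerate}[label=(\alph*),nosep]
\item $\Delta$ has no relation symbols;
\item all symbols of $\Delta$ are unary;
\item $\pi$ has at most one $\forall$;
\item $\Delta$ has no function symbols and $\pi\in\exists^*\forall\forall\exists^*$.
\end{enumerate}
Otherwise it is undecidable for a single equality-free formula of the class. Without negativity, it is undecidable for every $\pi$ and $\Delta$.
\end{corollary}
\begin{proof}
In cases (a)--(d) every formula of the class is tame. Otherwise $\Delta$ has a relation symbol and a symbol of arity at least two, and $\pi$ has at least two universal quantifiers. Vacuous quantifiers can be inserted freely, and a symbol simulates one of lower arity by repeating an argument.

If $\Delta$ has a function of arity at least two, use kind 2 of Theorem~\ref{thm:undec}. If not, it has a relation of arity at least two. If it also has a function, use kind 1. If it has none, the failure of (d) means that $\pi$ contains $\forall\forall\forall$ or $\forall\exists\forall$ as a subsequence, and we use kind 3 or 4. The last claim follows from $\theta_0$.
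\end{proof}

\section{$k$-Coherent Programs and Recursive Definitions}\label{sec:k}

Following~\cite{mmv19}, a program is \emph{$k$-coherent} if each of its executions can be made coherent by inserting assignments $g_i:=x$ to $k$ additional ghost variables $g_1,\dots,g_k$. Ghost variables are never read, so their initial values are irrelevant.

\begin{theorem}\label{thm:k}
Theorem~\ref{thm:main} holds for $k$-coherent programs, with $k$ given in unary.
\end{theorem}
\begin{proof}
Add self-loops for all ghost assignments to the NFA for $\Exec(s)$. Inserting them does not affect whether an execution is erroneous. So $s$ is incorrect exactly when the new language contains an erroneous execution, and in that case it contains a coherent one. Intersect it with the automaton $\mathcal A$ for the enlarged set of variables.
\end{proof}

We next add recursive definitions. A \emph{fixed-point error formula} is built from relational literals, disequalities and atoms $Z(t)$, where $Z$ is a set variable. The operations are $\land,\lor,\exists,\forall$ and the least and greatest fixed points $[\mathbf{lfp}_{Z,u}\,\psi](t)$ and $[\mathbf{gfp}_{Z,u}\,\psi](t)$, and all set variables must be bound. Every term and relational atom contains at most one variable, where $u$ counts as a variable. Fixed points may be nested and may have parameters. The negation of $\p{Sorted}(x_0)$ in Example~\ref{ex:list} has this form.

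\begin{theorem}\label{thm:lfp}
Given $k$, a $k$-coherent program and a fixed-point error formula, verification is decidable.
\end{theorem}

The proof, in Appendix~\ref{app:lfp}, interprets the free completion in an infinite tree. It does not give a polynomial space bound.

\section{Verification of Coherent Recursive Programs}\label{sec:rec}

We use the recursive programs of~\cite{mmv19}. All methods have the local variables $V$, and a call passes all of them by value. Executions have two more kinds of letters, $\mathbf{call}\ m$ and $\bar w:=\mathbf{return}$, and are well matched. A call leaves the valuation unchanged. The matching return restores the valuation from before the call, except that $\bar w$ receives the values of the callee's output variables.

These two rules extend the definitions of $\Comp_i$ and of layouts. Definition~\ref{def:coh} is unchanged, so a term is held only by the variables in scope. The first assertion of Proposition~\ref{prop:layout} holds with the same proof, and the canonical layout is still a witness.

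Contiguity needs a replacement. A \emph{segment} is an interval $[p,q]$ of positions, where $p$ is the first position of an invocation and $q$ is a position of the same invocation.

\begin{lemma}\label{lem:seg}
In the canonical layout of a coherent recursive execution, an element stored both inside and outside a segment $[p,q]$ is stored at $p$ or at $q$.
\end{lemma}
\begin{proof}
We prove this for $\cong_j$-classes and positions up to $j$, by induction on $j$. Suppose first that $a_{j+1}$ merges several classes of $T_j$, and that their union is stored on both sides of the segment. Each of these classes is stored at $j$. One of them is also stored on the side opposite to $j$, and the hypothesis applies to it.

Now add position $j+1$. By memoizing, a class stored there is new or is stored at a position $i$, where either $i=j$, or $a_{j+1}$ is a return and $i$ is the position just before the matching call. If $i$ and $j+1$ lie on the same side, the hypothesis suffices. Otherwise $j+1=p$ or $i=q$, because the letters within the segment are well matched.
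\end{proof}

\begin{theorem}\label{thm:rec}
Given a coherent recursive program and a tame error formula $\theta$, verification is decidable. For fixed $\Sigma$ and $\theta$ it is in \textsc{Exptime}, and it is \textsc{Exptime}-complete if $\theta$ is satisfiable.
\end{theorem}
\begin{proof}
Let $\lambda$ describe the local class of Proposition~\ref{prop:local}. For a colored layout, let $D_{p,q}$ be the diagram of the segment $[p,q]$, named by $\nu_p$ and $\nu_q$. We compute triples consisting of a method, a control point in it, and the summary of such a diagram. They are generated by three rules.
\begin{enumerate}[nosep]
\item At the entry of a method, take any colored valuation as $D_{p,p}$.
\item For an assignment or assume, glue a step diagram to $D_{p,q}$.
\item For a call, glue to $D_{p,q}$ a diagram $D_{q+1,r}$ obtained at the exit of the callee, and rename according to the return.
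\end{enumerate}
In the last two rules we try every color-preserving matching of named elements that identifies $\nu_q$ with the first valuation of the second diagram.

Every generated summary belongs to a colored layout of a path from the entry of the method to the control point. Conversely, by Lemma~\ref{lem:seg}, the diagrams being glued in the canonical layout of a coherent execution share only elements named in both. So the summaries of all colorings of that layout are generated. Hence the program is incorrect exactly when some summary at the exit of the main method satisfies $\lambda$.

For fixed $\theta$ there are exponentially many triples and matchings, which gives the upper bound. The lower bound follows as in Theorem~\ref{thm:main}, from the \textsc{Exptime}-hardness for coherent recursive programs without function or relation symbols~\cite{mmv19}.
\end{proof}

\section{Related Work}

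Coherence, ghost variables and the automata-theoretic approach come from~\cite{mmv19}. Hari Govind, Shoham and Gurfinkel~\cite{gsg} observed that the automaton given there is correct only for unary functions, and reproved decidability for all arities. Our proof uses neither construction.

The closest work is~\cite{mmv20}. It proves decidability, for programs coherent modulo the axioms, for reflexivity, irreflexivity, symmetry, transitivity, total orders, commutativity and idempotence. It proves undecidability for associativity and for general universal relational axioms. The first three of these axioms are tame. The other decidable ones are not, and our theorems do not subsume them. This agrees with Corollary~\ref{cor:class}, since an undecidable class may have decidable members.

Mathur, Mestel and Viswanathan~\cite{mmv25} study satisfiability for regular sets of formulas and extend coherence to existential formulas. Jin and Mathur~\cite{jm} extend this to higher-order schemes. Their formulation of coherence, in which a lost value never reappears, corresponds to contiguity. The results of~\cite{mmv25} include undecidability with three universal quantifiers, two binary relations and equality. Undecidability from one late equality already appears in the appendix of~\cite{mmv19}. Theorem~\ref{thm:undec} gives fixed formulas over the minimal prefixes and vocabularies.

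Several tools are taken from elsewhere. Lemma~\ref{lem:cover}(a) is the easy direction of Lyndon's preservation theorem~\cite{lyndon}, applied to equality. Lemma~\ref{lem:godel} adapts G\"odel's satisfiability criterion~\cite{bgg}. The factorization of one-variable terms is used by Seidl and Verma~\cite{sv} and by Schulze Frielinghaus, Petter and Seidl~\cite{sps}; we need it modulo the equations of an arbitrary diagram. Local classes are a variant of the forbidden-pattern problems of Feder and Vardi~\cite{fv}, which Bienvenu et al.~\cite{bclw} relate to reasoning under relational ontologies. Lemma~\ref{lem:glue} is a polynomial-size instance of the composition method for bounded tree-width~\cite{ce}. Kotek, Veith and Zuleger~\cite{kvz} combine bounded tree-width with two-variable logic over finite relational structures.

\section{Conclusions}

We have determined the prefix--vocabulary classes of first-order specifications against which coherent programs can be verified. For each fixed specification in a decidable class, the problem has the same upper bound as for the postcondition $\bot$.

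We have not determined the complexity when the specification is part of the input, nor the complexity for fixed-point formulas. It would also be useful to find one criterion that covers both the tame formulas and the transitivity and equational axioms of~\cite{mmv20}.

\appendix

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

Since consistency is local, we assume throughout that $D$ is consistent. We write $F$ for its free completion over any infinite set of generators. The criteria obtained below do not depend on this set.

\begin{lemma}\label{lem:terms}
For terms $t(\bar y)$ and $t'(\bar y)$ one can compute an existential formula in the language of diagrams that holds of $\bar d\in D$ exactly when $t(\bar d)=t'(\bar d)$ in $F$.
\end{lemma}
\begin{proof}
By (F1), we can say that a term evaluates to a given element of $D$ by quantifying the values of its subterms and listing $G_f$-facts. This settles the case where one side is a variable or a constant. By (F2), $f(\bar t)=g(\bar t')$ holds exactly when both sides have the same value in $D$, or $f=g$ and corresponding arguments are equal. The claim follows by induction.
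\end{proof}

\subsection{Proof of Lemma~\ref{lem:eq}}

In conjunctive normal form, $\theta$ says that none of finitely many systems of equations has a solution. By Lemma~\ref{lem:cover}(a), $D$ is completable exactly when none has a solution in $F$. For the converse direction, interpret each relation $R$ on $F$ by $R^+$.

Consider a system with $m$ subterms and a solution in $F$. Let $W$ be the set of values of the subterms, and fix $d_0\in D$. Define $\mu:W\to F$ by induction on size. It fixes the elements of $D$. If $w\notin D$ is the value of a compound subterm, then $w=f(\bar w)$ for unique $f$ and $\bar w$, the entries of $\bar w$ lie in $W$, and we put $\mu(w)=f(\mu(\bar w))$. In the remaining case, $\mu(w)=d_0$.

The map $\mu$ commutes with the head symbol of every compound subterm. This holds by definition if the value of the subterm is outside $D$, and by (F1) otherwise. So applying $\mu$ gives another solution, in which every unknown is a term of depth at most $m$ over $D$. There are finitely many shapes of such terms. By Lemma~\ref{lem:terms}, solvability is therefore an existential sentence about $D$. \qed

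\subsection{Proof of Lemma~\ref{lem:alt}}

By Lemma~\ref{lem:cover}(a), it suffices to find a formula of the required form that is equivalent to $\theta$ in all covers. All formulas below are negative and essentially monadic. Call a formula \emph{basic} if it has the form $\exists y\,\chi$, with $\chi$ universal, and has no free variables other than constants. We show that every subformula of $\theta$ is equivalent in covers to an $\land,\lor$-combination of universal and basic formulas. Such a combination has a prenex form with prefix in $\exists^*\forall^*$.

Only the quantifier step needs proof. Let $\psi$ be a combination with basic formulas $\xi_1,\dots,\xi_m$. For $I\subseteq\{1,\dots,m\}$, let $\psi_I$ be the universal formula obtained by making $\xi_i$ true for $i\in I$ and false otherwise. By monotonicity, for either quantifier $Q$,
\[
Qy\,\psi\ \equiv\ \bigvee_I\Big(\bigwedge_{i\in I}\xi_i\ \land\ Qy\,\psi_I\Big).
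\]
It remains to treat $\exists y\,\chi(\bar x,y)$, where $\chi=\bigwedge_j\forall\bar z\,C_j$ and the $C_j$ are clauses.

Link two variables of a clause if they occur in the same literal, which must then be a disequality $t(u)\neq t'(v)$. Suppose that a chain of links in $C_j$ joins $y$ to a variable of $\bar x$. Then $\forall\bar z\,C_j$ is true whenever $y$ is a generator $\gamma$ not occurring in the values of $\bar x$. Indeed, $\gamma$ occurs in the value of $t(u)$ exactly when it occurs in that of $u$. If all disequalities on the chain were false, $\gamma$ would occur in a value of $\bar x$.

Delete these clauses. By Lemma~\ref{lem:cover}(b), applied to what remains, this does not change the meaning of $\exists y\,\chi$ in covers. Each remaining conjunct splits as $\chi'_j(y)\lor\chi''_j(\bar x)$, where the universal formula $\chi'_j$ collects the literals connected to $y$ and $\chi''_j$ collects the rest. So $\exists y\,\chi$ is equivalent to
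\[
\bigvee_J\Big(\big(\exists y\bigwedge_{j\in J}\chi'_j(y)\big)\land\bigwedge_{j\notin J}\chi''_j(\bar x)\Big),
\]
which has the required form. \qed

\subsection{The Free Completion as a Forest}

Let $\TT$ be a finite subterm-closed set of terms, each with at most one variable. The \emph{ground pattern} of $D$ says which ground terms of $\TT$ are equal in $F$. There are finitely many patterns, and having a given one is local by Lemma~\ref{lem:terms}.

For a set $\PP$ of unary operations, the \emph{free tree} is the set of words $\PP^*$, on which $p\in\PP$ acts by $w\mapsto pw$. A word $p_1\cdots p_j$ also denotes the composition $p_1\circ\dots\circ p_j$.

\begin{lemma}\label{lem:forest}
From $\TT$ and a ground pattern one can compute a finite set $\PP$ of one-variable terms, a word over $\PP$ for each non-ground term of $\TT$, and finite sets $\Ss_0,\Ss_1,\dots$ of terms with at most one variable. For every $D$ with this pattern, the sets $E_j=\{r(d): r\in\Ss_j,\ d\in D\}$ satisfy the following.
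\begin{enumerate}[label=(\alph*),nosep]
\item Each non-ground $t\in\TT$ acts on $F$ as its word. If $t(a)$ lies in $D$ or is the value of a ground term of $\TT$, then $a\in E_0$.
\item $E_0$ contains $D$ and the values of the ground terms of $\TT$, and $E_{j+1}=E_j\cup\{p(a):p\in\PP,\ a\in E_j\}$.
\item Under $\PP$, the set $F\setminus E_0$ is a disjoint union of free trees. The elements of $E_1\setminus E_0$ and the generators are roots.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B$ consist of $D$ and the values of the ground terms of $\TT$. By (F1) and (F2), if $f(\bar a)\in B$ then $\bar a$ lies in $B$. Let $\tree(a)$ be a leaf labeled $a$ if $a\in B\cup X$, and $f(\tree(\bar a))$ if $a=f(\bar a)\notin B$. The map $\tree$ is injective.

A \emph{context} is a finite tree whose inner nodes are function symbols and whose leaves are holes $\Box$ or classes of the ground pattern. It must contain a hole, and every inner node must have a hole below it. We identify a class with its value in $B$. A non-ground term of $\TT$ gives a context, by replacing its variable with $\Box$ and its maximal ground subterms with their classes. Contexts act on $F$, and can be written as terms by choosing representatives. Write $p[A]$ for the result of substituting the tree $A$ for all holes of $p$. If $a\notin B$, then $p(a)\notin B$ and $\tree(p(a))=p[\tree(a)]$.

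A context other than $\Box$ is \emph{prime} if it is not of the form $p[r]$ for contexts $p,r\neq\Box$. By induction on size, every context is a composition of primes. Choose a factorization for each non-ground term of $\TT$, and let $\PP$ be the set of primes used.

\emph{Claim.} If $p,q$ are prime, $a,b\notin B$ and $p(a)=q(b)$, then $p=q$ and $a=b$.

Put $A=\tree(a)$ and $A'=\tree(b)$, so that $p[A]=q[A']$. By symmetry let $|A|\geq|A'|$. A hole of $p$ cannot lie strictly below a hole of $q$, since $A$ would then be a proper subtree of $A'$. So it is at a node of $q$, and the subtree $r$ of $q$ at that node satisfies $r[A']=A$. As $A$ is not a leaf from $B$, $r$ is a context. Thus $(p[r])[A']=q[A']$. A context $q'$ is determined by $q'[A']$, because its holes are exactly the occurrences of $A'$. Hence $p[r]=q$. Primality gives $r=\Box$, which proves the claim.

Let $E_0$ consist of $B$ and all $r(b)$, where $b\in B$ and $r$ is a subtree, containing a hole, of a member of $\PP$. Define the other $E_j$ as in (b). These sets have the required form, and (a) and (b) hold.

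For such $r$ and $b$, every subtree of $\tree(r(b))$ is $\tree(e)$ for some $e\in E_0$, by induction on $r$. Now let $a\notin E_0$ and $p\in\PP$. Since $\tree(a)$ is a subtree of $\tree(p(a))$, we have $p(a)\notin E_0$. If moreover $p(a)=q(b)$ with $q\in\PP$, then $b\notin B$, and the claim gives $q=p$ and $b=a$. So $F\setminus E_0$ is closed under $\PP$, and each $p(a)$ with $a\notin E_0$ has no other predecessor in $F$. Predecessors have smaller trees, so each element descends from a root. This proves (c).
\end{proof}

Let the \emph{depth} of $a\in F$ be the least $j$ with $a\in E_j$, or $\infty$ if there is none. By (b) and (c), applying a member of $\PP$ never decreases depth and increases it by at most one. A free tree with root in $E_1$ meets $E_{j+1}$ in its words of length at most $j$. The other trees meet no $E_j$.

\subsection{Proof of Lemma~\ref{lem:mon}}\label{app:mon}

\emph{Preparation.} A ground literal $L(c)$, where $c$ is a constant occurring in it, is equivalent to $\forall y\,(y\neq c\lor L(y))$. So we may assume that every literal contains a variable. Put $\theta$ in conjunctive normal form, split each clause into its connected components under the links defined above, and distribute. This writes $\theta$ as a disjunction of conjunctions of universally closed connected clauses. Local classes are closed under union, so we treat one conjunction. For the same reason we fix a ground pattern. Apply Lemma~\ref{lem:forest} to the subterms of $\theta$.

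\emph{Constraints.} A \emph{color} is a set of relational atoms of $\theta$, taken up to renaming of the variable. We read $\alpha\in\kappa(a)$ as saying that $\alpha(a)$ is true. Consider the following constraints on a coloring $\kappa$ of $F$.
\begin{enumerate}[label=(C\arabic*),nosep]
\item If $\alpha(a)$ and $\alpha'(b)$ have the same relation symbol and equal arguments, then $\alpha\in\kappa(a)$ if and only if $\alpha'\in\kappa(b)$.
\item If $\alpha$ has relation symbol $R$ and the arguments of $\alpha(a)$ form a tuple of $R^+$, then $\alpha\in\kappa(a)$. If they form a tuple of $R^-$, then $\alpha\notin\kappa(a)$.
\item If an assignment falsifies all disequalities of a clause, then the colors make one of its relational literals true.
\end{enumerate}
A coloring satisfies (C1) and (C2) exactly when it comes from relations on $F$ that respect the facts of $D$. By Lemma~\ref{lem:cover}(a), $D$ is therefore completable exactly when some coloring satisfies (C1)--(C3).

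Each constraint in (C1) or (C3) forbids certain colors on the solutions of a system of equations. We call these solutions its \emph{instances}. The ground pattern decides equations between ground terms, so we delete the true ones and discard constraints with a false one. A constraint is \emph{free} if every remaining equation has an unknown on both sides. The constraints (C2), whose instances are single elements, count as not free. Two facts follow from Lemma~\ref{lem:forest}(a).
\begin{itemize}[nosep]
\item Every instance of a constraint that is not free has an element in $E_0$.
\item If the equations of a constraint do not connect its unknowns, then it is not free and its instances lie entirely in $E_0$. This can happen only in (C1), when both unknowns occur in arguments equated with ground terms.
\end{itemize}

\emph{Tiles.} Free constraints can be read in the free tree, with each term acting as its word. Call a coloring of $\PP^*$ \emph{legal} if it satisfies them. Let $m\geq1$ bound the lengths of these words, let $l\geq1$ bound the number of unknowns in a constraint, and put $N=lm$. A \emph{tile} is a coloring of the words of length at most $N$. It is \emph{good} if it extends to a legal coloring.

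The good tiles can be computed. If $t(u)=t'(v)$ in the free tree, then one of $u,v$ is a suffix of the other, and their lengths differ by at most $m$. So an instance lies within $N$ levels below its shortest element. It follows that the good tiles form the largest set $\mathcal G$ with two properties. No tile of $\mathcal G$ contains a violated instance. For each $\tau\in\mathcal G$ and $p\in\PP$, some $\tau'\in\mathcal G$ has $\tau'(w)=\tau(wp)$ for all $|w|<N$. Indeed, the good tiles have both properties, and from any such set one assembles a legal coloring level by level.

\emph{Reduction to a neighborhood of $D$.} We claim that $F$ has a coloring satisfying all constraints exactly when $E_{N+1}$ has a coloring $\kappa$ such that
\begin{enumerate}[label=(\roman*),nosep]
\item no instance contained in $E_{N+1}$ is violated, and
\item for every $a\in E_1$, the tile $w\mapsto\kappa(w(a))$ is good.
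\end{enumerate}

A valid coloring of $F$ restricts to such a $\kappa$. For (ii), the map $w\mapsto w(a)$ sends instances in the free tree to instances in $F$, so the coloring pulls back to a legal one.

Conversely, take such a $\kappa$. On each free tree with root in $E_1$, extend it to a legal coloring, using (ii). Give every other tree any legal coloring; one exists by (ii), since $E_1$ is nonempty. Consider an instance in $F$. If it avoids $E_0$, its constraint is free and connected. It then lies in one tree and is an instance there, so it is not violated. If it meets $E_0$, it either lies in $E_0$ or is connected. Elements linked by an equation differ in depth by at most $m$. So the instance lies in $E_{N+1}$, and (i) applies.

\emph{Locality.} Give $d\in D$ the color $(\kappa(r(d)))_{r\in\Ss_{N+1}}$. A coloring of $D$ by such tuples defines a coloring of $E_{N+1}$ exactly when $r(d)=r'(d')$ implies that the corresponding entries agree. By Lemma~\ref{lem:terms}, this condition is a universal sentence about $D$. So is (i), once each unknown is replaced in all possible ways by a term $r(d)$; in (C2) we also quantify over the tuple of $R^+$ or $R^-$. Condition (ii) restricts the color of each single $d$, if we choose $\Ss_{N+1}$ to contain all $w(r)$ with $r\in\Ss_1$ and $|w|\le N$. \qed

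\subsection{Proof of Lemma~\ref{lem:godel}}

Let $\theta=\forall x\forall y\exists\bar z\,\psi$. The \emph{type} of an element or a pair is the set of function-free literals, including equality, that it satisfies together with the constants. An element is \emph{ordinary} if it is not the value of a constant. A set $Q$ of types of pairs is \emph{closed} if the following hold.
\begin{enumerate}[label=(G\arabic*),nosep]
\item All members of $Q$ agree on the constants.
\item For each $\tau\in Q$ there is a relational structure in which all pairs have types in $Q$. It consists of the constants, a pair $(a,b)$ of type $\tau$, and a tuple $\bar e$ with $\psi(a,b,\bar e)$.
\item Any two types of ordinary elements occurring in $Q$, equal or not, are the types of $x$ and $y$ in some member of $Q$ that contains $x\neq y$.
\end{enumerate}
The structures in (G2) have bounded size, so the finitely many closed sets can be listed. By (G2), a closed set is invariant under exchanging $x$ and $y$.

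We claim that $D$ is completable exactly when, for some closed $Q$, its elements can be colored by types so that the following holds. For all $a,b\in D$, some $\tau_{ab}\in Q$ restricts to the colors of $a$ and $b$, and agrees with the equalities, disequalities and $R^\pm$-facts of $D$ among $a$, $b$ and the constants. For each $Q$ this is a universal sentence, so the claim proves the lemma.

If $D$ is completable, take a cover satisfying $\theta$. Let $Q$ be its set of types of pairs, and color each element of $D$ by its type. Conditions (G1) and (G2) are clear. Condition (G3) holds because an ordinary element $a$ has the same type as each generator in $\{h(a)\}\times\mathbb N$.

Conversely, take $Q$ and the coloring. We first define relations on $D$. Tuples of constants are decided by (G1). Tuples with exactly one ordinary element are decided by its color. Tuples with exactly two ordinary elements $a,b$ are decided by $\tau_{ab}$, for one chosen order of the pair. Any other tuple is put in $R$ exactly when it is in $R^+$. This structure respects the relational facts of $D$, and all its pairs have types in $Q$.

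Any finite structure whose pairs have types in $Q$ can be extended by witnesses for a given pair $(a,b)$. Attach the structure from (G2) along $a$, $b$ and the constants. For each new element $e$ and each old element $d$ outside the attached structure, both are ordinary, and we give $(d,e)$ a type by (G3). These choices concern disjoint sets of undecided tuples. Make all remaining new tuples false. The old structure is unchanged, all pairs still have types in $Q$, and $(a,b)$ has witnesses.

Repeat this so that every pair is eventually treated. The union satisfies $\theta$. Finally, extend the partial functions $G_f$ arbitrarily to total ones. This does not affect $\theta$, and makes the inclusion of $D$ a realization. \qed

\section{Proof of Theorem~\ref{thm:lfp}}\label{app:lfp}

We use two known theorems. Every satisfiable sentence of first-order logic with least and greatest fixed points has a countable model (see~\cite{graedel}). The monadic second-order (MSO) theory of the full infinite tree with finitely many successor functions is decidable~\cite{rabin}.

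Lemma~\ref{lem:cover}(a) extends to fixed-point error formulas, when a set $S\subseteq M$ is matched with $h^{-1}(S)$. For a least fixed point, transfinite induction and monotonicity show that the preimage of every stage in $M$ lies in the least fixed point in $F$. For a greatest fixed point, the preimage of the fixed point in $M$ is a post-fixed point in $F$. So Proposition~\ref{prop:layout} holds for these formulas. As in Theorem~\ref{thm:k}, it remains to decide whether some execution in a given regular language has a contiguous layout with a completable diagram $D$.

Rewrite ground literals as in Appendix~\ref{app:mon}, and treat each ground pattern separately. The facts of $D$ form a finite conjunction, so a completable $D$ has a realization in a countable model of $\theta$. We may thus take a countably infinite set of generators. A consistent $D$ is then completable exactly when $F$ has a coloring that satisfies (C1) and (C2) and makes $\theta$ true. Unary fixed points are MSO-definable. By Lemma~\ref{lem:forest}(a), this condition is therefore an MSO sentence about the structure $\mathfrak U$ consisting of $F$, the operations $\PP$, the values of the ground terms of $\theta$, and the relations $R^\pm$.

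Code a contiguous layout by the word whose $i$th letter records $a_i$ and the equalities among the values of $\nu_{i-1}$ and $\nu_i$. Letter $0$ records the equalities of $\nu_0$. The codes for the given executions form a regular language. By contiguity, the relation $\nu_i(x)=\nu_j(y)$ is the equivalence generated by the recorded equalities. So this relation and the facts of $D$ are MSO-definable from the code. Hence so are consistency and the ground pattern.

Consider the full tree with directions $\{0,1\}\sqcup(V\times\Ss_1)\sqcup\PP$, and write the code along the branch $0^*$. Let the node $0^i\,(x,r)$ stand for $r(\nu_i(x))$. By Lemma~\ref{lem:terms}, equality between the elements so represented is definable, as are membership in $E_0$ and the action of $\PP$ on $E_0$. Keep the lexicographically least node for each element of $E_1$.

Below each kept node for an element of $E_1\setminus E_0$, use the subtree in the directions $\PP$ as its free tree. The other free trees of Lemma~\ref{lem:forest}(c) are countably infinite in number, since $F$ is countable and every generator is a root outside $E_1$. For them use the $\PP$-subtrees at the nodes $0^i1$, $i\in\mathbb N$.

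This is an MSO interpretation of $\mathfrak U$ with the code as a parameter. Quantifying existentially over the code gives a single MSO sentence about the full tree, and Rabin's theorem decides it. \qed

\end{document}
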